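\documentclass[aps,prd,twocolumn,nofootinbib,10pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\DI}{\mathrm{DI}}
\newcommand{\AD}{\mathrm{AD}}
\newcommand{\Q}{\mathrm{Q}}

\begin{document}
\title{Quantum Limits of Adaptive Source Discrimination under Brownian Misalignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much of the quantum advantage in far-field source discrimination can be preserved by feedback when the alignment drifts. The model is one-dimensional, with a Gaussian point-spread function of unit width, Poisson photon arrivals, and a Brownian image displacement whose variance grows by a small known amount $\kappa$ per photon. Consider any two incoherent objects, each lying within unit distance of its centroid. The best receiver that measures photons one at a time, with unrestricted feedback, needs the same number of photons, up to a constant factor, as a perfectly aligned quantum-optimal receiver would need for the two objects blurred by a Gaussian of variance $\sqrt\kappa$. This holds uniformly while that number is at most a fixed power of $1/\kappa$. In this polynomial regime, Rayleigh's curse returns at every moment order for objects smaller than $\kappa^{1/4}$, whereas joint measurements of several photons retain the drift-free scaling down to size $\kappa^{1/2}$. For a point source against an arbitrary object we also find the photon number of the best collective receiver, and obtain the detection boundaries for a faint companion. When $\kappa\propto1/n$ and the prior density is bounded above and below, the prior-averaged type-II error of the one-versus-two-source test with $n$ photons has order $n^{-1/4}$ for direct imaging, $n^{-3/8}$ for adaptive receivers, and $n^{-1/2}$ for collective receivers.
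\end{abstract}

\maketitle

\section{Introduction}

A receiver that must decide whether a star has a companion, or which of two unresolved objects is in view, first has to be pointed at the light. Far below the diffraction limit this step can be as demanding as the decision itself. It is also never finished, because telescopes, samples, and the atmosphere keep moving during the exposure.

With perfect alignment, spatial-mode demultiplexing (SPADE) avoids Rayleigh's curse and reaches the quantum limits for two sources~\cite{Tsang2016,Lu2018,HuangLupo2021}. The advantage extends to general objects through a hierarchy of moments, in which higher spatial modes reveal finer features~\cite{Tsang2017,Tsang2019,ZhouJiang2019,GraceGuha2022}. It depends on those modes being dark, and it is degraded by misalignment~\cite{Almeida2021,Schlichtholz2024}, crosstalk~\cite{Gessner2020}, and background noise~\cite{Oh2021}.

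Kariya~\cite{Kariya2026} recently analyzed this fragility with singular learning theory. That work showed that a fixed sorter offset changes the singularity of the one-versus-two-source model, and proposed as the next problem an end-to-end treatment in which recentering is paid for from the photon budget. For static imperfections, two-stage receivers are known to recover much or all of the ideal performance~\cite{Grace2020,Lian2026}. Moving sources have been studied for a fixed sorter~\cite{Schlichtholz2024b}. Joint measurements of several photons have been proposed because they need no alignment~\cite{Parniak2018,Almeida2025,Gardner2026}, and the swap test has been proposed for monitoring drifting quantum sources~\cite{Schwarz2011}. These works do not determine what the best feedback strategy achieves when the alignment continues to change.

The usual quantum bounds cannot answer this question, since they also apply to joint measurements, which can use one photon as the reference frame for another. Nor may the residual pointing error simply be modeled as independent noise. It is shared by many consecutive photons, so a receiver could try to infer it afterwards, or to select the periods in which it happens to be small. Such selection would be especially valuable for high-order modes, whose background is a high power of the pointing error. A converse must exclude all strategies of this kind.

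\medskip
\noindent\textbf{Contributions and scope.}
We consider a one-dimensional Gaussian imaging system and Brownian drift of known small variance $\kappa$ per photon. Objects lie within one point-spread width of their centroid. Photon numbers are determined up to constant factors, in the regime where they are bounded by an arbitrary fixed power of $1/\kappa$.

First, we solve the adaptive problem for every pair of such objects. For receivers without quantum memory, the drift costs as much as blurring both objects by a Gaussian of variance $\sqrt\kappa$. Consequently the whole moment hierarchy acquires a new resolution length, $\kappa^{1/4}$. Joint measurements retain the drift-free scaling down to $\kappa^{1/2}$.

Second, for a point source against an arbitrary object, we give explicit photon numbers for direct imaging, adaptive receivers, and collective receivers. These yield the detection boundaries for a faint companion, and identify the mode order that should be counted.

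Third, we compute the prior-averaged type-II error of Ref.~\cite{Kariya2026} for the three receiver classes, when the drift accumulated over the exposure has fixed variance. We do not determine sharp constants, or the collective photon number for a general pair of objects.

\section{Problem setup and drift-free benchmarks}

Lengths are measured in units of the width of the point-spread function (PSF),
\[
\psi(x)=(2\pi)^{-1/4}e^{-x^2/4}.
\]
A photon emitted at $x$ has the state $\psi_x=e^{-ixP}\psi$, where $P$ is the transverse momentum and $\|P\psi\|=1/2$. This state is an eigenvector of the Hermite--Gaussian lowering operator $\hat a$, with eigenvalue $x/2$. Direct imaging of $\psi_x$ gives a position with law $\mathcal N(x,1)$. Mode counting about the origin gives a Poisson variable $q$ with mean $x^2/4$.

An \emph{object} is a probability measure on $[-1,1]$ with mean zero. Under hypothesis $H_a$, $a\in\{0,1\}$, the object is $\mu_a$, with moments $m_{a,l}=\int\xi^l\,d\mu_a(\xi)$. When its centroid is at $x$, a photon has the state
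\begin{equation}
\rho_a(x)=\int|\psi_{x+\xi}\rangle\langle\psi_{x+\xi}|\,d\mu_a(\xi).
\end{equation}
The one-versus-two-source problem is the case
\begin{equation}
\mu_0=\delta_0,\qquad
\mu_1=(1-\epsilon)\delta_{-\epsilon s}+\epsilon\,\delta_{(1-\epsilon)s},
\label{eq:two}
\end{equation}
with $0<\epsilon\le1/2$ and $0<s\le1$.

Photons arrive at the observed times $t_i$ of a unit-rate Poisson process on $[0,n]$, so that $n$ is the mean photon number. The centroid moves according to
\begin{equation}
\theta(t)=\theta_0+\sqrt\kappa\,B(t),
\end{equation}
where $B$ is an independent standard Brownian motion and $\theta_0\in\mathbb R$ is unknown. Given the times and the path, the photons are in the product of the states $\rho_a(\theta(t_i))$. Thus $\kappa$ is the mean squared displacement between successive photons. Since $\theta_0$ is unknown, centering the objects involves no loss of generality.

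We recall two benchmarks for a known, motionless centroid. In the problem~\eqref{eq:two}, aligned SPADE needs of order $1/(\epsilon s^2)$ photons~\cite{HuangLupo2021}. For objects of size $\Delta$ that first differ in their $j$th moment, the moment hierarchy gives the scale $\Delta^{-2\lceil j/2\rceil}$ for mode sorting, against $\Delta^{-2j}$ for direct imaging~\cite{Tsang2017,Tsang2019,ZhouJiang2019}.

\section{Receivers, testing quantities, and the blurred Bures distance}

We compare three classes of receivers. The class $\DI$ records arrival times and image-plane positions. The class $\AD$ measures each photon on arrival with an arbitrary positive operator-valued measure (POVM), which may depend on the arrival times and on all earlier outcomes. Only classical information is kept between photons. This class contains SPADE with any tracking rule and any changing mode basis. The class $\Q$ allows an arbitrary joint measurement of all photons.

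For $R\in\{\DI,\AD,\Q\}$, let $\mathcal E_n^R$ be the infimum over the class of the sum of the type-I and type-II errors, each maximized over $\theta_0$. We write $N^R\asymp N$ to mean that
\begin{equation}
1-C\sqrt{n/N}\ \le\ \mathcal E_n^R\ \le\ CN/n
\quad\text{for all }n>0.
\label{eq:N}
\end{equation}
Discrimination is then impossible for $n\ll N$ and reliable for $n\gg N$. The letters $c$ and $C$ denote positive constants whose values may change from line to line.

Let $G$ be a standard normal variable. For $b\ge0$, define the blurred states and their squared Bures distance by
\begin{align}
\bar\rho_a&=\E\,\rho_a(\sqrt b\,G),\nonumber\\
J(b)&=2-2\bigl\|\sqrt{\bar\rho_0}\sqrt{\bar\rho_1}\bigr\|_1 .
\label{eq:J}
\end{align}
A perfectly aligned quantum-optimal receiver needs of order $1/J(b)$ photons to distinguish the blurred objects.

We use some standard facts. For probability laws $p$ and $p'$, put $h^2=\sum_y(\sqrt{p_y}-\sqrt{p'_y})^2$. The squared Bures distance is the supremum of $h^2$ over POVMs, and finite POVMs suffice~\cite{ArakiRaggio1982,FuchsCaves1995}. It is jointly convex, subadditive under tensor products, and contractive under channels. Its square root is a metric that bounds the total variation distance of any measurement. The distance between $\rho_a(x)$ and $\rho_a(x')$ is at most $|x-x'|/2$, and hence
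\begin{equation}
\sqrt{J(b')}-\sqrt b\le\sqrt{J(b)}\le\sqrt{J(b')}
\quad(b'\le b).
\label{eq:Jcont}
\end{equation}
Finally, the Cauchy--Schwarz inequality gives, for any statistic $f$,
\begin{equation}
(\E_pf-\E_{p'}f)^2\le2h^2\,(\E_pf^2+\E_{p'}f^2).
\label{eq:CS}
\end{equation}

\section{Main results}

We first treat arbitrary objects, and then specialize to a point-source null. Throughout, $K\ge1$ is an arbitrary fixed integer that delimits the polynomial regime.

\subsection{Arbitrary objects: drift as an effective blur}

\begin{theorem}
\label{thm:main}
There is $\kappa_0>0$, depending only on $K$, such that for $0<\kappa\le\kappa_0$ and every pair of objects with $J(\sqrt\kappa)\ge\kappa^K$,
\begin{equation}
N^{\AD}\asymp\frac1{J(\sqrt\kappa)}.
\end{equation}
The constant in Eq.~\eqref{eq:N} depends only on $K$.
\end{theorem}

The scale $\sqrt\kappa$ is familiar from the tracking of a diffusing optical phase~\cite{BerryWiseman2002}. Locating the centroid from the last $\nu$ photons leaves a squared error of order $1/\nu+\kappa\nu$, whose minimum has order $\sqrt\kappa$. Theorem~\ref{thm:main} states that, for every pair of objects and at every mode order, this error is as harmful as independent noise of the same size. No feedback or postprocessing gains more than a constant factor from its long correlation time.

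The converse is proved in Appendices~\ref{app:poly} and~\ref{app:conv}. Over one tracking time, the likelihood of each outcome is effectively a polynomial of bounded degree in the pointing error. A dark port corresponds to a zero of this polynomial. Although such a polynomial can vanish, its geometric mean is comparable to its arithmetic mean. For an adaptive receiver the likelihood of the record is a product, and geometric means multiply. This bounds the probability of every record from below in terms of its probability under independent jitter.

The multiplicativity argument goes back to Mahler's inequalities for polynomials~\cite{Mahler1960}, and Jensen's inequality was applied to adaptive quantum likelihoods in Ref.~\cite{Bubeck2020}. Here we retain the outcome-dependent geometric means as weights in a Fisher-information recursion, which loses only a constant. Appendix~\ref{app:ach} constructs a matching receiver.

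Evaluating $J$ gives the moment hierarchy under drift.

\begin{theorem}
\label{thm:shapes}
Fix two objects whose moments first differ at order $j\ge2$, and shrink both by a factor $\Delta$. For sufficiently small $\kappa$,
\begin{align}
N^{\AD}&\asymp\frac{(\Delta^2+\sqrt\kappa)^{\lfloor j/2\rfloor}}{\Delta^{2j}}
&&(\kappa^K\le\Delta\le1),
\label{eq:shapeAD}\\
N^{\Q}&\asymp\Delta^{-2\lceil j/2\rceil}
&&(\sqrt\kappa\le\Delta\le1).
\label{eq:shapeQ}
\end{align}
The constants and the bound on $\kappa$ depend only on $K$ and the two unscaled objects.
\end{theorem}

For $\Delta\ge\kappa^{1/4}$, feedback preserves the drift-free scaling. Below this length the adaptive photon number grows as $\Delta^{-2j}$, which is the direct-imaging power, although its prefactor is smaller. The crossover is the same for all $j$. For even $j$ and $\Delta=\sqrt\kappa$, the adaptive photon number is the $3/2$ power of the collective one. Source counting is included: an object with $r+1$ points and its $r$-point Gauss quadrature first differ at $j=2r$.

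\subsection{Point-source null: faint companions and prior-averaged errors}

Now let $\mu_0=\delta_0$, write $m_l=m_{1,l}$, and define
\begin{equation}
\Phi(b)=\sup_{k\ge1}\frac{m_{2k}^2}{m_{2k}+b^k}.
\label{eq:Phi}
\end{equation}
The $k$th term describes counting in the $k$th Hermite--Gaussian mode, with signal $m_{2k}$ and background $b^k$.

\begin{theorem}
\label{thm:point}
For sufficiently small $\kappa$ and every object $\mu_1$ with $m_2\ge\kappa^K$,
\begin{gather}
N^{\DI}\asymp\frac1{m_2^2},\qquad
N^{\AD}\asymp\frac1{\Phi(\sqrt\kappa)},\nonumber\\
N^{\Q}\asymp\Bigl[\int_0^1\Phi(\kappa u)\,du\Bigr]^{-1}.
\label{eq:point}
\end{gather}
The constants and the bound on $\kappa$ depend only on $K$. If $n\ge8/\sqrt\kappa$ and $0<\alpha<1$, camera tracking with Hermite--Gaussian mode counting gives a level-$\alpha$ test that does not depend on $\mu_1$ and has type-II error at most $C_{K,\alpha}/[n\Phi(\sqrt\kappa)]$ for all these objects.
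\end{theorem}

The collective bound is attained by counting modes in the relative coordinate of two successive photons. The variable $u$ is their time separation. Unusually close pairs experience less drift, so selecting favorable events does help this receiver.

For two sources, $m_{2k}$ may be replaced by $\epsilon s^{2k}$ in Eq.~\eqref{eq:Phi}. The problem is then a quantum counterpart of sparse-mixture detection~\cite{Ingster1997,DonohoJin2004,CaiWu2014}, and has the following boundaries.

\begin{corollary}
\label{cor:boundary}
In the problem~\eqref{eq:two}, let $\epsilon=n^{-\chi}$, $s^2=n^{-\zeta}$, and $\kappa=n^{-\gamma}$, with fixed $\chi,\gamma>0$ and $\zeta\ge0$. Then $\mathcal E_n^R\to0$ if $\chi<\chi^R$, and $\mathcal E_n^R\to1$ if $\chi>\chi^R$, where
\begin{align}
\chi^{\DI}&=\frac12-\zeta,\nonumber\\
\chi^{\AD}&=\max_{k\ge1}\Bigl[\min\Bigl\{1,\frac12+\frac{k\gamma}4\Bigr\}-k\zeta\Bigr],\\
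\chi^{\Q}&=\max_{k\ge1}\Bigl[\min\Bigl\{1,\frac{k(1+\gamma)}{k+1}\Bigr\}-k\zeta\Bigr].\nonumber
\end{align}
The maxima are over integers.
\end{corollary}

For an adaptive receiver the first excited mode suffices when $s\le\kappa^{1/8}$. At larger separations, sufficiently faint companions are found best in higher modes. High-order nulls are used in coronagraph design to reduce sensitivity to pointing errors~\cite{Kuchner2005}. In the present model, a null of the appropriate order is optimal, up to a constant, among all receivers without quantum memory.

Finally, give $(\epsilon,s)$ a prior density $\phi$. Following Ref.~\cite{Kariya2026}, let $\bar\beta_n^R(\alpha)$ be the smallest prior average of the type-II error among level-$\alpha$ tests in class $R$. Errors are again maximized over $\theta_0$.

\begin{corollary}
\label{cor:prior}
Let $\phi$ be bounded above and below by positive constants on $(0,1/2]\times(0,1]$. Fix $D>0$ and $0<\alpha<1$, and let $\kappa=D/n$. As $n\to\infty$,
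\begin{gather}
-\log\bar\beta_n^R(\alpha)=\lambda^R\log n+O(1),\nonumber\\
\lambda^{\DI}=\frac14,\qquad\lambda^{\AD}=\frac38,\qquad\lambda^{\Q}=\frac12 .
\end{gather}
\end{corollary}

Here $D$ is the variance of the total drift, so this limit describes increasing brightness at fixed exposure. The collective exponent equals the aligned-SPADE value of Ref.~\cite{Kariya2026}. The direct-imaging exponent is smaller than in that work because the position of the primary source is now unknown. Optimal recentering recovers exactly half of the difference between these two exponents.

\section{Conclusion}

In the Gaussian model with Brownian drift, and for polynomially bounded photon numbers, optimization over all feedback strategies reduces to one fidelity calculation for blurred objects. This gives a resolution length $\kappa^{1/4}$ for receivers without quantum memory. For a point-source null, an ordinary mode sorter and a camera-based tracker already reach the limit of that class, up to a constant. The light itself retains finer information, and joint measurements of a few neighboring photons recover it.

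Several questions remain. The collective photon number for a general pair of objects is not determined here, although Eq.~\eqref{eq:Qconv} below bounds it. Sharp adaptive constants would require solving the underlying control problem. It would also be useful to treat other drift spectra and several fluctuating aberrations at once.

\appendix

\section{Polynomial likelihoods for one photon}
\label{app:poly}

Fix an integer $d\ge1$ and $0<b\le1$, and put $\eta=b^{(d+1)/2}\le b$. Constants in this appendix depend only on $d$. Let $\mathcal P$ be the space of real polynomials of degree at most $2d$, and write
\[
\av q=\int_0^1q(z)\,dz,\qquad\|q\|=\max_{0\le z\le1}|q(z)|.
\]
We repeatedly use the equivalence of norms on $\mathcal P$. In particular, $\|q\|\le C\av q$ if $q\ge0$ on $[0,1]$.

\begin{lemma}
\label{lem:mahler}
Let $r\in\mathcal P$ be nonnegative on $[0,1]$, with $\av r=1$. Then $W=\exp(-\av{\log r})$ satisfies
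\[
1\le W\le1+C\|r-1\|^2\le C'.
\]
\end{lemma}

\begin{proof}
The first inequality is Jensen's, and the last follows from $\|r\|\le C$. If $\|r-1\|\le1/2$, the middle inequality follows by integrating $-\log r\le-(r-1)+(r-1)^2$.

Otherwise it suffices to bound $W$ by a constant. For every complex $z_0$,
\[
\av{\log|z-z_0|}\ge\log\max_{[0,1]}|z-z_0|-3.
\]
Indeed, for $|z_0|\ge2$ the maximum is at most twice the minimum. For $|z_0|<2$ the maximum is at most $3$, and the left side is at least $-1-\log2$. Factoring $r$ into linear factors gives $\av{\log r}\ge\log\|r\|-6d\ge-6d$.
\end{proof}

We next approximate the displaced states by polynomials that are themselves states. Set
\[
T_z=\sum_{l=0}^d\frac{(-i\sqrt b\,zP)^l}{l!},\qquad
\omega(z)=\|T_z\psi\|^2,
\]
let $\omega_*=\max_{[0,1]}\omega\ge1$, and define
\begin{equation}
\sigma_a(z)=\frac{T_z\rho_a(0)T_z^\dagger}{\omega_*}
+\Bigl(1-\frac{\omega(z)}{\omega_*}\Bigr)\rho_a(0).
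\end{equation}
This is a polynomial of degree at most $2d$ in $z$, and is linear in $\mu_a$. It has trace one because $T_z$ commutes with translations, and it is positive for $z\in[0,1]$. Taylor's formula gives $\|T_z\psi_\xi-\psi_{\xi+\sqrt bz}\|\le C\eta|z|^{d+1}$. Hence, for all real $z$,
\begin{equation}
\|\sigma_a(z)-\rho_a(\sqrt b\,z)\|_1\le C\eta(1+|z|)^{2d+2}.
\label{eq:approx}
\end{equation}

We write POVMs as $\{E_y\}$ and suppress $y$ in likelihoods. For continuous outcomes, sums are integrals with respect to a measure that dominates the finitely many polynomial coefficients. Outcomes whose likelihood vanishes identically are omitted.

\begin{lemma}
\label{lem:one}
For any POVM, any object $\mu_a$, and $0\le g\le1$, the likelihoods $q(z)=\Tr E_y\sigma_a(gz)$ satisfy
\begin{equation}
\sum_y\frac{\|q-\av q\|^2}{\av q}\le Cb.
\label{eq:one1}
\end{equation}
The likelihoods $q_a(z)=\Tr E_y\sigma_a(z)$ of two objects satisfy
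\begin{equation}
\sum_y\frac{\|q_1-q_0\|^2}{\av{q_0+q_1}}\le C[J(b)+\eta].
\label{eq:one2}
\end{equation}
\end{lemma}

\begin{proof}
By equivalence of norms,
\begin{align*}
\|q-\av q\|^2&\le C\iint[q(z)-q(z')]^2dz\,dz'\\
&\le C\av q\iint\bigl[\sqrt{q(z)}-\sqrt{q(z')}\bigr]^2dz\,dz',
\end{align*}
with integrals over $[0,1]^2$. The last integrand, summed over $y$, is at most $C(b+\eta)$. This follows from Eq.~\eqref{eq:approx}, the bound of $h^2$ by the $\ell^1$ distance, and the Bures bound for displacements. This proves Eq.~\eqref{eq:one1}.

The map $(Sq)(z)=\E\,q(z+G)$ is invertible on $\mathcal P$, so
\[
\|q_1-q_0\|^2\le C\av{(Sq_1-Sq_0)^2}.
\]
Fix $z\in[0,1]$ and let $p_a=\E\Tr E_y\rho_a(\sqrt b(z+G))$. These are the outcome laws of a common translate of $\bar\rho_0$ and $\bar\rho_1$, so $h^2(p_0,p_1)\le J(b)$. Equation~\eqref{eq:approx} gives $\sum_y|Sq_a(z)-p_a|\le C\eta$. Also, $|Sq_a(z)|\le C\av{q_0+q_1}$.

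The signed root $\varsigma(v)=\operatorname{sgn}(v)\sqrt{|v|}$ obeys
\begin{gather*}
(v-v')^2\le4\max(|v|,|v'|)\,[\varsigma(v)-\varsigma(v')]^2,\\
[\varsigma(v)-\varsigma(v')]^2\le2|v-v'|.
\end{gather*}
Therefore
\begin{multline*}
\frac{[Sq_1(z)-Sq_0(z)]^2}{\av{q_0+q_1}}
\le C(\sqrt{p_1}-\sqrt{p_0})^2\\
+C\sum_a|Sq_a(z)-p_a|.
\end{multline*}
Summing over $y$ and integrating over $z$ proves Eq.~\eqref{eq:one2}.
\end{proof}

\section{Converse for adaptive receivers}
\label{app:conv}

\subsection*{One block with a common pointing error}

\begin{lemma}
\label{lem:block}
Let a hidden variable $Z\in[0,1]$ have a fixed density $\pi\ge1/\Lambda$. Given $Z=z$ and the earlier observations, let observation $i\le N$ have a likelihood $q_i(z)\in\mathcal P$ that is affine in a parameter $\tau$, with derivative $\dot q_i$. Suppose that, at the value of $\tau$ considered and for every history,
\[
\sum_{y_i}\frac{\|q_i-\av{q_i}\|^2}{\av{q_i}}\le b',\qquad
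\sum_{y_i}\frac{\|\dot q_i\|^2}{\av{q_i}}\le I.
\]
Then the Fisher information about $\tau$ in $(y_1,\dots,y_N)$ is at most $C\Lambda NIe^{CNb'}$.
\end{lemma}

\begin{proof}
The product $p_*=\prod_i\av{q_i}$ is a probability law on records. Denote its expectation by $\E_*$. Put
\[
r_i=\frac{q_i}{\av{q_i}},\qquad
\delta_i=\frac{\dot q_i}{\av{q_i}},\qquad
W_i=e^{-\av{\log r_i}}.
\]
Starting from $R_0=1$ and $D_0=0$, define
\[
R_i=R_{i-1}r_i,\qquad D_i=D_{i-1}r_i+R_{i-1}\delta_i.
\]
The true probability of a record is $p_*\int R_N\pi$, and its derivative is $p_*\int D_N\pi$. Jensen's inequality gives
\begin{equation}
\int R_N\pi\ge\frac{e^{\av{\log R_N}}}\Lambda
=\frac1{\Lambda W_1\cdots W_N}.
\label{eq:jensen}
\end{equation}
Since $(\int D_N\pi)^2\le\int D_N^2\pi$, the Fisher information is at most
\begin{equation}
\Lambda\sup_{0\le z\le1}\E_*\bigl[D_N(z)^2W_1\cdots W_N\bigr].
\label{eq:weighted}
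\end{equation}

Fix $z$, and condition on the first $i-1$ observations under $p_*$. Normalization gives $\E_*r_i=1$ and $\E_*\delta_i=0$. The hypotheses give $\E_*\|r_i-1\|^2\le b'$ and $\E_*\delta_i^2\le I$. By Lemma~\ref{lem:mahler}, $r_i$ and $W_i$ are bounded and $|r_iW_i-1|\le C\|r_i-1\|$. Thus the conditional expectations satisfy
\begin{gather*}
\E_*r_i^2W_i\le1+Cb',\qquad\E_*\delta_i^2W_i\le CI,\\
|\E_*r_i\delta_iW_i|=|\E_*(r_iW_i-1)\delta_i|\le C\sqrt{b'I}.
\end{gather*}

Let $A_i$ and $F_i$ be the unconditional $p_*$-expectations of $R_i^2W_1\cdots W_i$ and $D_i^2W_1\cdots W_i$. Bounding the cross term by $2|D_{i-1}|R_{i-1}\sqrt{b'I}\le b'D_{i-1}^2+IR_{i-1}^2$, we obtain
\begin{align*}
A_i&\le(1+Cb')A_{i-1},\\
F_i&\le(1+Cb')F_{i-1}+CIA_{i-1}.
\end{align*}
As $A_0=1$ and $F_0=0$, induction gives $F_N\le CNI(1+Cb')^N$. Substitution in Eq.~\eqref{eq:weighted} completes the proof.
\end{proof}

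\subsection*{Reduction of Brownian motion to blocks}

We now prove the lower bound on $\mathcal E_n^{\AD}$ in Theorem~\ref{thm:main}. Take $b=\sqrt\kappa$ and $d=4K$, and write $J=J(b)$. Then $\eta\le\kappa^K\le J$.

Put $\ell=2/b$. Since $\theta_0$ is unknown, we may give it a prior. We do so by letting $\theta$ be a Brownian motion of variance rate $\kappa$ started from zero at time $-2\ell$.

Let $g$ rise linearly from $0$ to $1$ on $[0,\ell]$, equal $1$ on $[\ell,3\ell]$, fall linearly to $0$ on $[3\ell,4\ell]$, and vanish elsewhere. Then $\int g'^2=b$. Consider the two families
\[
g_j(t)=g(t-4j\ell),\qquad
g_j(t)=g(t+2\ell-4j\ell),
\]
with $j\ge0$. Within either family the supports are consecutive blocks covering $[0,n]$. The plateaus of the two families partition $[0,n]$, apart from endpoints.

We pass from $H_0$ to $H_1$ in two steps. First change the object from $\mu_0$ to $\mu_1$ for photons on the plateaus of the first family, and then do so for the second. By the triangle inequality it suffices to bound the total variation distance between the records before and after each step.

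Fix a step and its family. The variables
\[
G_j=\frac1{\sqrt{\kappa b}}\int g_j'\,d\theta
\]
are independent standard normals, and $\E[\theta(t)G_j]=\sqrt b\,g_j(t)$. Hence
\[
\theta=\bar\theta+\sqrt b\sum_jG_jg_j,
\]
where $\bar\theta$ is independent of the $G_j$.

Condition on the arrival times, on $\bar\theta$, and on the integers $\lfloor G_j\rfloor$. These data have the same law before and after the step. The fractional parts $Z_j$ of the $G_j$ remain independent. Their densities are at least $1/\Lambda_j$, where $\Lambda_j=\exp(|\lfloor G_j\rfloor|+1/2)$ and $\E\Lambda_j\le C$. A photon at time $t$ in block $j$ has state $\rho_a(\sqrt b\,g_j(t)Z_j)$, up to a known translation that we absorb into its POVM.

Replace this state by $\sigma_a(g_j(t)Z_j)$. By Eq.~\eqref{eq:approx}, the expected total variation cost is at most $Cn\eta$. On the plateaus, interpolate between the objects using $(1-\tau)\mu_0+\tau\mu_1$, with $0<\tau<1$. The other photons do not depend on $\tau$. Lemma~\ref{lem:one} verifies the hypotheses of Lemma~\ref{lem:block} with
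\[
b'=Cb,\qquad I=\frac{CJ}{\min(\tau,1-\tau)}.
\]

The receiver measures in time order, so $Z_j$ is independent of the records of earlier blocks. The chain rule bounds the total Fisher information $F(\tau)$ by
\[
CI\sum_j\Lambda_jN_je^{CbN_j},
\]
where $N_j$ is the photon count in block $j$. This count is independent of $\Lambda_j$ and is Poisson with mean $n_j\le8/b$. Thus
\[
\E N_je^{CbN_j}=n_je^{Cb}\exp[n_j(e^{Cb}-1)]\le C'n_j,
\]
and $\E F(\tau)\le CnI$. The expected total variation distance along the interpolation is at most
\[
\frac12\int_0^1\sqrt{\E F(\tau)}\,d\tau\le C\sqrt{nJ}.
\]
Adding both steps gives $\mathcal E_n^{\AD}\ge1-C\sqrt{nJ}-CnJ$. The last term is absorbed when $nJ\le1$, and the required bound is trivial otherwise. \qed

This converse uses the Gaussian shape of $\psi$ only through the finiteness of the norms $\|P^l\psi\|$. It therefore also holds for a hard aperture, with constants depending on the PSF.

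\section{A tracking receiver that attains the bound}
\label{app:ach}

We prove the upper bound in Theorem~\ref{thm:main}. Keep $d=4K$. Let $b_0\le1/2$ be a small constant, fixed below, and take $\kappa_0=b_0^2$. Set
\[
b=\max\{\sqrt\kappa,\ b_0J(\sqrt\kappa)/2\}\le b_0,\qquad J=J(b).
\]
Equation~\eqref{eq:Jcont} and the hypothesis of the theorem give
\begin{equation}
J(\sqrt\kappa)/4\le J\le2b/b_0,\qquad J\ge b^{2K}.
\label{eq:choice}
\end{equation}
In particular, $\eta\le\sqrt b\,J$.

\subsection*{The one-photon statistic}

Choose a finite POVM whose laws $p_0,p_1$ on the blurred states have $h^2\ge J/2$. The statistic $f=(p_1-p_0)/(p_1+p_0)$ is bounded by one and satisfies
\[
\sum_yf(p_1-p_0)=\sum_yf^2(p_0+p_1)\in[J/2,2J].
\]
Let $F_a(z)$ and $V_a(z)$ be the means of $f$ and $f^2$ in the state $\rho_a(\sqrt b\,z)$. Let $\tilde F_a,\tilde V_a\in\mathcal P$ be the corresponding expressions for $\sigma_a(z)$. Their errors are bounded by Eq.~\eqref{eq:approx}.

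We have $\E|\tilde V_a(G)|\le2J+C\eta$, so the coefficients of $\tilde V_a$ are $O(J)$. This fact and Eq.~\eqref{eq:CS} give
\begin{align}
V_a(z)&\le CJ(1+|z|)^{2d+2},
\label{eq:V}\\
|F_a(z)-F_a(0)|&\le C\sqrt{bJ}\,(1+|z|)^{d+2}.
\label{eq:F}
\end{align}
By equivalence of norms, the nonconstant coefficients of $\tilde F_a$ are $O(\sqrt{bJ})$.

\subsection*{Tracking}

Put $\nu=\lceil1/b\rceil$ and divide the photons into consecutive groups of $2\nu$. Image the first $\nu$ photons of a group, and let $\bar X$ be their mean position. For each of the remaining $\nu$, the scaled pointing error is
\begin{equation}
e_i=\frac{\theta(t_i)-\bar X}{\sqrt b}=\frac{Y_i-\bar\xi}{\sqrt b}.
\label{eq:e}
\end{equation}
Here $\bar\xi$ is the mean of $\nu$ samples from the object. The independent variable $Y_i$ collects drift and imaging noise, and has the same law under both hypotheses. Given the times, it is centered Gaussian with variance at most $\kappa\Gamma+1/\nu$, where $\Gamma$ is the duration of the group. Since $\kappa\le b^2$, every fixed moment of $Y_i/\sqrt b$ is bounded.

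The first cumulant of $\bar\xi/\sqrt b$ vanishes. Its $l$th cumulant, $l\ge2$, is that of the object multiplied by $\nu^{1-l}b^{-l/2}\le1$. Thus every fixed moment of $e_i$ is bounded as well.

Direct imaging of $\bar\rho_a$ gives $\xi+\sqrt{1+b}\,G$. A Hermite polynomial of this variable has mean $m_{a,l}$ and bounded second moment. Equation~\eqref{eq:CS} therefore gives $|m_{1,l}-m_{0,l}|\le C\sqrt J$. Since moments and cumulants are polynomials in one another,
\begin{equation}
|\E_1e_i^l-\E_0e_i^l|\le C\sqrt J\qquad(l\le2d).
\label{eq:emom}
\end{equation}

\subsection*{Dithering and the test}

The pointing error is not standard normal. We correct for this by a weighted random displacement. The map $p\mapsto\E_0\,p(\,\cdot+e_i)$ on $\mathcal P$ is triangular, with unit diagonal and bounded entries, so its inverse is bounded. Hence there is $w_i\in\mathcal P$ with $\|w_i\|\le C$ such that
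\begin{equation}
\int_0^1w_i(u)\,\E_0\,p(u+e_i)\,du=\E\,p(G)
\quad(p\in\mathcal P).
\label{eq:dither}
\end{equation}
In particular, $\av{w_i}=1$.

Draw independent uniform variables $u_i\in[0,1]$. Translate photon $i$ by $-\bar X+\sqrt b\,u_i$, apply the chosen POVM, and record $f_i=w_i(u_i)f(y_i)$. The measured state is $\rho_a(\sqrt b(e_i+u_i))$. Equations~\eqref{eq:approx}, \eqref{eq:emom}, and~\eqref{eq:dither} give
\begin{align*}
\E_0f_i&=\E F_0(G)+O(\eta),\\
\E_1f_i&=\E F_1(G)+O(\eta)+O(\sqrt{bJ}\sqrt J).
\end{align*}
The last error involves only the nonconstant coefficients of $\tilde F_1$. The difference of the means is at least $J/2-C\sqrt b\,J$, with $C$ independent of $b_0$. Fix $b_0$ so that it is at least $J/4$.

Given the errors $e_i$, the $f_i$ are independent. Their conditional variances have mean at most $CJ$, by Eq.~\eqref{eq:V}. Their conditional means differ from the constant $F_a(0)$ by at most $CbJ$ in mean square, by Eq.~\eqref{eq:F}. The sum over one group consequently has variance at most
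\begin{equation}
C\nu J+C\nu^2bJ\le C'\nu J.
\label{eq:groupvar}
\end{equation}

Different groups are independent and identically distributed, with a law that does not involve $\theta_0$. If $n\ge4\nu$, use the first $\lfloor n/(4\nu)\rfloor$ groups. They arrive by time $n$ except with probability at most $4/n$. Threshold the total halfway between its two means. Chebyshev's inequality and $J\le2$ give $\mathcal E_n^{\AD}\le C/(nJ)$. If $n<4\nu$, then $nJ\le16/b_0$ and the same bound is trivial. Equation~\eqref{eq:choice} completes the proof of Theorem~\ref{thm:main}. \qed

\section{Moment bounds for the blurred distance}
\label{app:mom}

Let $0<b\le1$. Write $\delta m_l=m_{1,l}-m_{0,l}$, and let $\delta M_l$ be the corresponding difference for the moments of $x=\xi+\sqrt b\,G$. The next lemma adapts the moment expansions of Refs.~\cite{Tsang2017,Tsang2019,ZhouJiang2019}.

\begin{lemma}
\label{lem:mom}
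For $j\ge2$ and $k=\lfloor j/2\rfloor$,
\begin{equation}
J(b)\ge\frac{c_j(\delta M_j)^2}{m_{0,2k}+m_{1,2k}+b^k}.
\label{eq:Jlow}
\end{equation}
Let $r\ge1$. If $\mu_0$ is supported in $[-\sqrt b,\sqrt b]$, or if $\delta m_l=0$ for all $l\le2r-2$, then
\begin{multline}
J(b)\le C_r(m_{0,2r}+m_{1,2r}+b^r)\\
+C_r\sum_{l=2}^{2r-2}\frac{(\delta m_l)^2}{b^{\lfloor l/2\rfloor}}.
\label{eq:Jup}
\end{multline}
\end{lemma}

\begin{proof}
The operator $(\hat a^\dagger)^k\hat a^{j-k}+\text{h.c.}$ is real and symmetric on Schwartz functions, so it has a self-adjoint extension. In $\psi_x$ its mean is $2(x/2)^j$, and its second moment is at most $Cx^{2k}(1+|x|)^{2j}$. Averaging over $x$ and using Eq.~\eqref{eq:CS} gives Eq.~\eqref{eq:Jlow}.

For the upper bound fix a POVM, with laws $p_a$ on $\bar\rho_a$. Put
\[
v_l=\frac{E_y^{1/2}(-iP)^l\psi}{l!},\qquad
\tilde p_a=\E_a\Bigl\|\sum_{l<r}x^lv_l\Bigr\|^2,
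\]
with Hilbert-space norms. Then $\sum_y\|v_l\|^2\le C$. Taylor's formula and the triangle inequality in $L^2$ give
\[
\sum_y(\sqrt{p_a}-\sqrt{\tilde p_a})^2\le C\E_ax^{2r}\le C(m_{a,2r}+b^r).
\]
If the moments agree through order $2r-2$, then $\tilde p_0=\tilde p_1$ and we are done.

In the other case, the density of $x/\sqrt b$ under $H_0$ is bounded below on $[0,1]$. Equivalence of norms, applied componentwise, gives $\tilde p_0\ge c\sum_{l<r}b^l\|v_l\|^2$. Therefore
\begin{align*}
(\sqrt{\tilde p_1}-\sqrt{\tilde p_0})^2
&\le(\tilde p_1-\tilde p_0)^2/\tilde p_0\\
&\le C\sum_{i\le i'<r}(\delta M_{i+i'})^2b^{-i}\|v_{i'}\|^2.
\end{align*}
The binomial formula gives
\[
(\delta M_{i+i'})^2b^{-i}\le C\sum_{l=2}^{i+i'}(\delta m_l)^2b^{i'-l}.
\]
In each term $i'\ge\lceil l/2\rceil$. Summing over $y$ proves Eq.~\eqref{eq:Jup}.
\end{proof}

\subsection*{Shrinking objects}

In Theorem~\ref{thm:shapes}, $|\delta M_j|=|\delta m_j|=c\Delta^j$. Equation~\eqref{eq:Jlow} gives $J(b)\ge c\Delta^{2j}/(\Delta^2+b)^k$. For $b\le\Delta^2$, Eq.~\eqref{eq:Jup} with $r=\lceil j/2\rceil$ gives the matching bound
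\begin{equation}
J(b)\le C\Delta^{2\lceil j/2\rceil}.
\label{eq:Jshape}
\end{equation}

For $b=\sqrt\kappa>\Delta^2$, take $r=4jK$, so that $b^r\le\Delta^{2j}$. The terms with $l<j$ vanish, and each term with $l\ge j$ is at most $C\Delta^{2j}/b^k$. The bounds again match. Since $J(\sqrt\kappa)\ge\kappa^{2jK+1}$ for small $\kappa$, Theorem~\ref{thm:main} proves Eq.~\eqref{eq:shapeAD}.

\subsection*{Point-source null}

Assume the hypotheses of Theorem~\ref{thm:point}, and let $0<b\le\sqrt\kappa$. Put $L=4K$, and let $\Phi_L$ be the maximum in Eq.~\eqref{eq:Phi} over $k\le L$. Then $b^L\le m_2^2\le2\Phi_L$. Each term with $k>L$ is at most $m_{2L}\le\Phi_L+b^L$. Hence
\begin{equation}
\Phi_L(b)\le\Phi(b)\le3\Phi_L(b).
\label{eq:trunc}
\end{equation}

Suppose that $\xi\sim\mu_1$, $\xi'$, and $Y$ are independent, with $\xi'$ centered and $Y$ symmetric. The binomial formula and Jensen's inequality give
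\begin{equation}
\E(\xi-\xi'+Y)^{2k}-\E Y^{2k}\ge m_{2k}.
\label{eq:shift}
\end{equation}
In particular $\delta M_{2k}\ge m_{2k}$, so Eq.~\eqref{eq:Jlow} gives $J(b)\ge c\Phi_L(b)$.

Conversely, let $r$ be the least $k\le L$ for which $m_{2k}\ge b^k$, and let $r=L$ if there is none. In both cases $m_{2r}+b^r\le4\Phi_L$. For $2\le l\le2r-2$ and $k=\lfloor l/2\rfloor$, we have $m_l^2/b^k\le m_{2k}^2/b^k\le2\Phi_L$. Equation~\eqref{eq:Jup} now yields
\begin{equation}
c\Phi(b)\le J(b)\le C\Phi(b)\qquad(0<b\le\sqrt\kappa).
\label{eq:JPhi}
\end{equation}
Theorem~\ref{thm:main}, with $2K+1$ in place of $K$, gives the adaptive formula in Eq.~\eqref{eq:point}.

\section{Collective receivers and direct imaging}
\label{app:coll}

\subsection*{A converse for all receivers}

For every pair of objects,
\begin{equation}
\mathcal E_n^{\Q}\ge1-\Bigl[8n\int_0^1J(\kappa u)\,du\Bigr]^{1/2}.
\label{eq:Qconv}
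\end{equation}
To prove this, start the Brownian motion at time $-1$. Let $r_i$ be the smaller of $1$ and half the distance from $t_i$ to the nearest other arrival. Reveal the path outside the disjoint intervals $(t_i-r_i,t_i+r_i)$. The values $\theta(t_i)$ are then independent Gaussians with known means and variances $\kappa r_i/2$. The squared Bures distance between the conditional states is at most $\sum_iJ(\kappa r_i/2)$.

For $u\le1/8$, the event $r_i/2\le u$ requires another arrival within distance $4u$. The expected number of such photons is at most $8nu$, and the expected total is $n$. As $J$ is nonincreasing,
\[
\E\sum_iJ(\kappa r_i/2)\le8n\int_0^{1/8}J(\kappa u)\,du.
\]
This proves Eq.~\eqref{eq:Qconv}. Together with Eqs.~\eqref{eq:Jshape} and~\eqref{eq:JPhi}, it gives the collective converses in Theorems~\ref{thm:shapes} and~\ref{thm:point}.

Each receiver below uses disjoint groups among the first $\lfloor n/2\rfloor$ photons. The probability $O(1/n)$ of too few arrivals is absorbed in the stated bounds, which are trivial for bounded $n$.

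\subsection*{Shrinking objects}

Take $j+1$ consecutive photons, emitted at positions $x_0,\dots,x_j$. With $k=\lfloor j/2\rfloor$, measure a self-adjoint extension of
\[
\prod_{l=1}^k(\hat a_0-\hat a_l)^\dagger\prod_{l=k+1}^j(\hat a_0-\hat a_l)+\text{h.c.}
\]
Given the positions, its mean is $2^{1-j}\prod_{l=1}^j(x_0-x_l)$. Normal ordering bounds its second moment by $Cw^{2k}(1+w)^{2j}$, where $w=\max_l|x_0-x_l|$. The unconditional second moment is therefore at most $C(\Delta^2+\kappa)^k$.

Write $x_l=\theta(t_l)+\xi_l$. Averaging the product over the centered variables $\xi_1,\dots,\xi_j$ and over the drift leaves a monic polynomial of degree $j$ in $\xi_0$. Its coefficients do not depend on the hypothesis. The two means thus differ by $c\Delta^j$. Outcomes of different groups are uncorrelated, so for $\Delta^2\ge\kappa$ Chebyshev's inequality gives error at most $C\Delta^{2k-2j}/n$. This completes the proof of Theorem~\ref{thm:shapes}. \qed

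\subsection*{Point-source null}

A rotation of the two image coordinates takes $\psi_x\otimes\psi_{x'}$ to $\psi_{(x+x')/\sqrt2}\otimes\psi_{(x-x')/\sqrt2}$. Count Hermite--Gaussian modes in the second factor. The result $q$ is Poisson with mean $(x-x')^2/8$.

For successive photons the time gap $u$ is exponential with mean one, and $x-x'=\xi-\xi'+\sqrt{\kappa u}\,G$. Let $(q)_k=q(q-1)\cdots(q-k+1)$. For a Poisson variable of mean $v$, this statistic has mean $v^k$ and second moment at most $C_k(v^k+v^{2k})$.

Given $u\le1$, the means of $8^k(q)_k$ under the two hypotheses differ by at least $m_{2k}$, by Eq.~\eqref{eq:shift}. Its second moments are at most $C[m_{2k}+(\kappa u)^k]$. Equations~\eqref{eq:CS} and~\eqref{eq:trunc} show that the two laws of $(u,q)$ have
\[
h^2\ge c\int_0^1\Phi(\kappa u)\,du.
\]
The pairs are independent and identically distributed. Their likelihood-ratio test has total error at most $(1-h^2/2)^{\lfloor n/4\rfloor}\le C/(nh^2)$, as required.

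For direct imaging, reveal $\theta$. The chi-squared divergence per photon is
\[
\E e^{\xi\xi'}-1=\sum_{l\ge2}\frac{m_l^2}{l!}\le m_2^2,
\]
where $\xi,\xi'$ are independent samples from $\mu_1$. It bounds $h^2$, so $\mathcal E_n^{\DI}\ge1-\sqrt{nm_2^2}$. Conversely, the squared difference of two successive measured positions has bounded variance, and its mean increases by $2m_2$ under $H_1$. Hence $\mathcal E_n^{\DI}\le C/(nm_2^2)$. This proves Eq.~\eqref{eq:point}.

\section{Unknown objects, detection boundaries, and prior averages}
\label{app:prior}

\subsection*{A test independent of the object}

Use the tracking stage of Appendix~\ref{app:ach} with $b=\sqrt\kappa$, and count modes about $\bar X$ without dithering. The assumption $n\ge8/b$ ensures $n\ge4\nu$. For $k\le L$, let $S_k$ be the average of $4^k(q)_k$ over the sorted photons. By Eqs.~\eqref{eq:e} and~\eqref{eq:shift}, its mean increases by at least $m_{2k}$ under $H_1$.

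Each summand has second moment at most $C(m_{2k}+b^k)$. Its conditional mean given $e_i$ is $\E_\xi(\xi+\sqrt b\,e_i)^{2k}$. The mean squared difference between this and $m_{2k}$ is at most
\[
Cb\,\E\bigl[e_i^2(|\xi|+\sqrt b|e_i|)^{4k-2}\bigr]\le Cb(m_{2k}+b^k).
\]
The calculation in Eq.~\eqref{eq:groupvar} gives $\operatorname{Var}S_k\le C(m_{2k}+b^k)/n$, with $m_{2k}$ replaced by zero under $H_0$.

Reject $H_0$ if all required photons have arrived and some $S_k$ exceeds its null mean by $A\sqrt{b^k/n}$. For a large constant $A=A(K,\alpha)$, the test has level $\alpha$. If $n\Phi_L(b)\ge4A^2$, the maximizing $k$ has $m_{2k}\ge2A\sqrt{b^k/n}$. Chebyshev's inequality then bounds the type-II error by $C/[n\Phi_L(b)]$. Otherwise this bound is trivial after enlarging $C$. This completes the proof of Theorem~\ref{thm:point}. \qed

\subsection*{Proof of Corollary~\ref{cor:boundary}}

For the object~\eqref{eq:two}, $4^{-k}\epsilon s^{2k}\le m_{2k}\le\epsilon s^{2k}$. Choose $K$ with $K\gamma>\chi+\zeta$ and $4K\gamma\ge2$. By Eq.~\eqref{eq:trunc}, only $k\le4K$ matters. Larger $k$ also do not increase the maxima in the corollary, because both inner minima have then reached one.

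Put $y=\chi+k\zeta$. The $k$th term of $n\Phi(\sqrt\kappa)$ is a power of $n$, up to constants, with exponent
\[
\min\{1-y,\ 1-2y+k\gamma/2\}.
\]
The $k$th term of $\int_0^1\Phi(\kappa u)\,du$ has order $m_{2k}\min\{1,m_{2k}^{1/k}/\kappa\}$, up to a logarithm when $k=1$. After multiplication by $n$ its exponent is
\[
\min\{1-y,\ 1+\gamma-(1+1/k)y\}.
\]
For direct imaging the exponent is $1-2\chi-2\zeta$. The signs of these exponents and Eq.~\eqref{eq:N} give the result. \qed

\subsection*{Proof of Corollary~\ref{cor:prior}}

For $R=\DI,\AD,\Q$, put $b=1,\sqrt\kappa,\kappa$, respectively, and let $v_n=n^{-2\lambda^R}$. Then $v_n\ge1/n$, and $v_n^2$ is a constant multiple of $b/n$.

Each class has an averaged statistic, independent of $(\epsilon,s)$, whose mean increases by at least $m_2$ and whose variance is at most $C(m_2+b)/n$, with $m_2=0$ under the null. These are the average squared position difference, $S_1$, and the average of $8q$ for pairs. A threshold $Av_n$ above the null mean gives a level-$\alpha$ test. For $m_2\ge2Av_n$ its type-II error is at most $Cv_n/m_2$. Since $m_2\ge\epsilon s^2/2$,
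\begin{align*}
\bar\beta_n^R(\alpha)
&\le C\int_0^{1/2}\!d\epsilon\int_0^1\!ds\,
\min\Bigl\{1,\frac{v_n}{\epsilon s^2}\Bigr\}\\
&\le C\sqrt{v_n}.
\end{align*}

For the converse, restrict to $1/4\le\epsilon\le1/2$ and $c_0\sqrt{v_n}/2\le s\le c_0\sqrt{v_n}$, with $0<c_0\le1$. Theorem~\ref{thm:point} applies with $K=2$ for large $n$. Here $m_4\le6m_2^2$, so $\Phi(b')\le Cm_2^2/(m_2+b')$ for all $b'\le1$. In each class, Eq.~\eqref{eq:N} gives $\mathcal E_n^R\ge1-Cc_0$.

For small enough $c_0$, every level-$\alpha$ test therefore has type-II error at least $(1-\alpha)/2$ throughout this region. The region has prior mass at least $c\sqrt{v_n}$. Thus $\bar\beta_n^R(\alpha)$ is bounded above and below by constant multiples of $n^{-\lambda^R}$. \qed

\end{document}
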